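\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\S{\Sigma}
\def\x{{\mathbf x}}
\def\tx{\tilde{\mathbf x}}
\def\hx{\hat{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\bd{{\mathbf d}}
\def\bv{{\mathbf v}}
\def\tv{\tilde{\mathbf v}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cR{{\mathcal R}}
\def\cV{{\mathcal V}}
\def\sfw{{\mathsf w}}
\def\E{{\mathbb E}}
\def\ts{\tilde{s}}

\title[Codes Correcting More Than $n/8$ Grain Errors]{The Asymptotic Size of Binary Codes Correcting More Than $n/8$ Grain Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $\tau\ge 1/8$, binary codes of length $n$ that correct $\lceil\tau n\rceil$ grains of length two are known to have optimal rate $1/2$, which is the rate of the code that writes every bit twice. We ask whether that code also has optimal size. For every fixed $\tau\in(1/8,1/2]$, we show that the optimal size is asymptotic to $2^{(n+1)/2}$ for odd $n$, and to $\max\{1,\frac{2}{1+4\tau}\}\,2^{n/2}$ for even $n$. Both formulas fail for every $\tau\in(0,1/8)$.
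\end{abstract}

\maketitle

\section{Introduction}

Mazumdar, Barg and Kashyap \cite{MBK} introduced the following model of magnetic recording on a granular medium. A track has $n$ cells, and some disjoint pairs of adjacent cells are fused into \emph{grains}. When a binary sequence is written on the track, both cells of a grain record the bit intended for the first. The writer and the reader know only that there are at most $t$ such grains. Let $M(n,t)$ be the largest number of messages that can be stored without error under these conditions. Writing every bit twice, except for the first cell when $n$ is odd, protects against any number of grains. This \emph{repetition code} shows that $M(n,t)\ge 2^{\lceil n/2\rceil}$.

Kashyap and Z\'emor \cite{KZ} bounded $M(n,t)$ from above by the fractional covering method of Kulkarni and Kiyavash \cite{KK}. Related bounds and refinements appear in \cite{GYD}, \cite{FVY} and \cite{CK}. For large $t$, the strongest published result known to us is due to Sharov and Roth \cite{SR15}. Once the bits in odd positions are fixed, grains act on the other bits as asymmetric errors, and this gives
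\begin{equation}
M(n,t)\le 2^{\lceil n/2\rceil}\,M_Z(\lfloor n/2\rfloor,t),
\label{eq:SR}
\end{equation}
where $M_Z(\ell,t)$ is the largest size of a length-$\ell$ code correcting $t$ asymmetric errors. They deduce that the optimal rate is $1/2$ whenever $t/n\ge 1/8$.

The rate does not tell us whether the repetition code is close to being a largest code. Neither does \eqref{eq:SR}, since its last factor is at least $2$ for all $t<\lfloor n/2\rfloor$. Small examples in which the repetition code loses are known, such as $M(8,3)\ge 18$ (see \cite{SR11} and \cite[Table~1]{KZ}). We therefore ask how $M(n,t)$ depends on $t$ after the rate has stopped changing. We have not seen this question in the literature. The answer, for fixed $\tau\in(\frac18,\frac12]$ and $n\to\infty$, is
\begin{equation}
M(n,\lceil\tau n\rceil)\sim
\begin{cases}
2^{(n+1)/2} & \text{if $n$ is odd,}\\[2pt]
\dfrac{2}{1+4\tau}\,2^{n/2} & \text{if $n$ is even and $\tau\le\frac14$,}\\[8pt]
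2^{n/2} & \text{if $n$ is even and $\tau\ge\frac14$.}
\end{cases}
\label{eq:main}
\end{equation}
Thus, the repetition code is asymptotically optimal for odd $n$ throughout this range. For even $n$, a new construction beats it by a constant factor until $\tau$ reaches $\frac14$. The range cannot be extended, because the size jumps at $\tau=\frac18$ for both parities of $n$.

The role of parity has a simple explanation. When $n$ is even, the pairing of cells in the repetition code can be shifted by one cell from some point onwards, without losing a data bit. The location of this \emph{seam} is a spare degree of freedom, and a checksum allows part of it to be used for storage. When $n$ is odd, a seam costs a full bit.

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:lower} gives the constructions. In Section~\ref{sec:reduction}, we show that for the upper bounds it suffices to consider sequences with no interior run of length one. Sections~\ref{sec:odd} and \ref{sec:even} construct fractional coverings for such sequences, for odd and even $n$ respectively, and complete the proof of \eqref{eq:main}. Section~\ref{sec:conclusion} contains some remarks and open questions. Two routine estimates are proved in the appendices.

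\section{Definitions and Notation\label{sec:defs}}

We largely follow the notation of \cite{KZ}. Let $\S=\{0,1\}$ and $[n]=\{1,\ldots,n\}$, and assume that $n\ge 2$ and $0\le t\le n$. A \emph{grain pattern} is a set $E\subseteq\{2,\ldots,n\}$ with no two consecutive elements. It acts on $\x\in\S^n$ by replacing $x_j$ with $x_{j-1}$ for each $j\in E$. The set of sequences obtained from $\x$ by patterns with $|E|\le t$ is denoted by $\Phi_t(\x)$. Two sequences are \emph{$t$-confusable} if their sets $\Phi_t$ meet. A code is \emph{$t$-grain-correcting} if no two distinct codewords are $t$-confusable, and $M(n,t)$ is the largest size of such a code.

An index $j\in\{2,\ldots,n\}$ is a \emph{boundary} of $\x$ if $x_{j-1}\ne x_j$. A sequence is determined by its first bit and its boundaries. A grain at $j$ complements $x_j$ if $j$ is a boundary, and does nothing otherwise. So $\Phi_t(\x)$ consists of the sequences obtained by complementing $\x$ at no more than $t$ of its boundaries, no two of them consecutive. Different choices give different sequences.

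We call $\x$ \emph{sparse} if no two of its boundaries are consecutive. For a sparse sequence, any set of boundaries may be chosen. Each chosen boundary is \emph{pushed} from $j$ to $j+1$, or disappears if $j=n$. This description, in terms of positions, is the usual one for bit-shift channels \cite{LV}, \cite{Kov}.

\begin{proposition}
Let $\x$ and $\tx$ be sparse and $t$-confusable, and suppose that neither has a boundary at $n$. Then they have the same first bit and the same number of boundaries. If these boundaries are $p_1<\cdots<p_r$ and $q_1<\cdots<q_r$, respectively, then $|p_i-q_i|\le 1$ for all $i$, and each of the inequalities $p_i<q_i$ and $p_i>q_i$ holds for at most $t$ indices $i$.
\label{prop:push}
\end{proposition}

\begin{proof}
Pushing preserves the first bit, the number of boundaries and their order. The $i$th boundary of a common output therefore lies in $\{p_i,p_i+1\}\cap\{q_i,q_i+1\}$. If $p_i<q_i$, then $p_i$ must have been pushed, and if $p_i>q_i$, then $q_i$ must have been.
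\end{proof}

The bits of $\x$ in odd positions are determined by $x_1$ and the vector $\bd(\x)$ with entries
$$
d_a=x_{2a-1}\oplus x_{2a+1},\qquad 1\le a<n/2 .
$$
For sparse $\x$, the number of boundaries in $\{2a,2a+1\}$ is exactly $d_a$.

For a function $\sfw:\S^n\to[0,\infty)$ and a set $A\subseteq\S^n$, write $\sfw(A)=\sum_{\y\in A}\sfw(\y)$. We use the fractional covering method of \cite{KK}, \cite{KZ} in the following form: if $\cC$ is $t$-grain-correcting, then
\begin{equation}
\sum_{\x\in\cC}\sfw(\Phi_t(\x))\le\sfw(\S^n),
\label{eq:cover}
\end{equation}
because the sets on the left are disjoint. We also need Hoeffding's inequality \cite{Hoe}: a sum of $k$ independent random variables with values in $[0,b]$ exceeds its mean by $\delta>0$ or more with probability at most $\exp(-2\delta^2/(kb^2))$. All implied constants are absolute.

\section{Lower Bounds on $M(n,t)$\label{sec:lower}}

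Let $\cR_n$ be the set of sequences whose boundaries are all even and less than $n$. Let $\cR_n^*$ be the set of those whose boundaries are all odd and less than $n$. These are the two alignments of the repetition code, and $|\cR_n|=2^{\lceil n/2\rceil}$, $|\cR_n^*|=2^{\lfloor n/2\rfloor}$. Our first bound uses both of them.

\begin{proposition}
For all $n$ and $t$,
$$
M(n,t)\ge 2^{\lceil n/2\rceil}+2\sum_{r>2t}\binom{\lfloor n/2\rfloor-1}{r}.
$$
\label{prop:two}
\end{proposition}

\begin{proof}
Take $\cR_n$ together with the members of $\cR_n^*$ that have more than $2t$ boundaries. By Proposition~\ref{prop:push}, distinct sequences with the same alignment are not confusable. For sequences with opposite alignments and $r$ boundaries each, we have $p_i\ne q_i$ for all $i$. They can therefore be $t$-confusable only if $r\le 2t$.
\end{proof}

A typical member of $\cR_n^*$ has about $n/4$ boundaries, so the second term is significant only when $t$ is at most about $n/8$. For even $n$, we can do better by changing the alignment part of the way along the track.

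Let $n=2m$. For $U\subseteq[m-1]$, $s\in\{0,\ldots,m-1\}$ and $b\in\S$, let $\x(b,U,s)$ be the sequence with first bit $b$ and boundaries
$$
\{2a: a\in U,\ a\le s\}\ \cup\ \{2a+1: a\in U,\ a>s\}.
$$
It is sparse and has no boundary at $n$. We call $s$ the \emph{seam}, and tie it to $U$ by a checksum of the kind introduced by Varshamov and Tenengolts \cite{VT}. For $0\le r\le m-1$, put
$$
T_r=m-r+\min\{r,t\},
$$
and fix a residue $c_r$ modulo $T_r$. A triple $(b,U,s)$ with $|U|=r$ is \emph{admissible} if
\begin{equation}
s\equiv c_r+\sum_{a\in U}a \pmod{T_r}.
\label{eq:check}
\end{equation}

\begin{lemma}
The sequences associated with two distinct admissible triples are not $t$-confusable. In particular, they are distinct.
\label{lem:seam}
\end{lemma}

\begin{proof}
Suppose that the sequences of two admissible triples are $t$-confusable. By Proposition~\ref{prop:push}, the triples can be written as $(b,U,s)$ and $(b,V,\ts)$, where $U=\{a_1<\cdots<a_r\}$, $V=\{b_1<\cdots<b_r\}$ and $s\ge\ts$. Let $p_i\in\{2a_i,2a_i+1\}$ and $q_i\in\{2b_i,2b_i+1\}$ be the corresponding boundaries.

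Since $|p_i-q_i|\le 1$, we have $|a_i-b_i|\le 1$. If $b_i=a_i+1$, then $p_i$ is odd and $q_i$ is even. This means that $s<a_i<b_i\le\ts$, which is impossible. If $b_i=a_i-1$, then $p_i$ is even and $q_i$ is odd, so that $\ts<b_i<a_i\le s$. Hence, the set $J=\{a_i: b_i\ne a_i\}$ is contained in $\{\ts+2,\ldots,s\}$, and $\sum_i a_i-\sum_i b_i=|J|$.

If $s=\ts$, then $J$ is empty and the triples coincide. Otherwise, consider
$$
D=\{\ts+1,\ldots,s\}\setminus J .
$$
This set contains $\ts+1$, and its size $s-\ts-|J|$ is divisible by $T_r$, by \eqref{eq:check}. Thus $|D|\ge T_r$. On the other hand, at most $m-1-r$ elements of $D$ lie outside $U$. Any other element of $D$ has the form $a_i=b_i$, with $p_i=2a_i$ and $q_i=2a_i+1$. By Proposition~\ref{prop:push}, there are at most $\min\{r,t\}$ of these. So $|D|\le T_r-1$, a contradiction.
\end{proof}

\begin{theorem}
For even $n=2m$ and all $t$,
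$$
M(n,t)\ \ge\ 2\sum_{r=0}^{m-1}\binom{m-1}{r}\frac{m}{T_r}\ \ge\ \frac{2n}{n+4t+2}\,2^{n/2}.
$$
\label{thm:lower}
\end{theorem}

\begin{proof}
There are $2m\binom{m-1}{r}$ triples with $|U|=r$, and each is admissible for exactly one of the $T_r$ choices of $c_r$. Choosing the best residue for each $r$ and applying Lemma~\ref{lem:seam} gives the first inequality. For the second, note that $T_r\le m-r+t$. Jensen's inequality, applied to the binomial distribution with mean $(m-1)/2$, shows that the middle expression is at least $2^m\,m/(m-\frac{m-1}{2}+t)$. This equals the right-hand side.
\end{proof}

These codes are easy to decode. Given the seam $s$, a boundary $j$ of the output must come from $a=\lfloor j/2\rfloor$ if $j\le 2s+1$, and from $a=\lfloor (j-1)/2\rfloor$ otherwise. The decoder therefore has only $m$ candidates to test.

\section{A Reduction to Sparse Sequences\label{sec:reduction}}

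For binary vectors $\bv,\tv$ of the same length, let $N(\bv,\tv)$ be the number of coordinates $i$ with $v_i=1$ and $\tilde v_i=0$. The next lemma is a standard Plotkin-type bound for asymmetric errors; see \cite{PZ} for sharper results. A proof is included in Appendix~A.

\begin{lemma}
Let $\cV\subseteq\S^\ell$, and suppose that $\max\{N(\bv,\tv),N(\tv,\bv)\}>\theta$ for all distinct $\bv,\tv\in\cV$.
\begin{itemize}
\item[(a)] If $\theta\ge\ell/4$, then $|\cV|\le(\ell+1)^2$.
\item[(b)] If $\theta\ge\ell/3$, then $|\cV|\le 88$.
\end{itemize}
\label{lem:plotkin}
\end{lemma}

Call an index $j$ with $1<j<n$ \emph{isolated} in $\x$ if both $j$ and $j+1$ are boundaries. Let $S\subseteq[n]$ consist either of the odd indices, or of the even indices together with $1$. We say that $\x$ \emph{$h$-fits} a vector $\z\in\S^S$ if $x_j\ne z_j$ for at most $h$ indices $j\in S$, and all these indices are isolated in $\x$.

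The case $h=0$ of the following lemma is the argument of Sharov and Roth behind \eqref{eq:SR}. The point of the extension is that isolated bits can be treated as wildcards.

\begin{lemma}
Let $\cC$ be $t$-grain-correcting, and let $h\ge 0$ be an integer with $t\ge n/8+4h$. Then at most $n^2$ codewords $h$-fit any given $\z\in\S^S$.
\label{lem:fit}
\end{lemma}

\begin{proof}
Every $j\notin S$ has $j-1\in S$. So we may associate with each codeword $\x$ that $h$-fits $\z$ the vector $\bv=(x_j\oplus z_{j-1})_{j\notin S}$, whose length $\ell$ is at most $n/2$.

Let $\x$ and $\tx$ be two distinct such codewords, and let $D$ be the set of indices at which they differ. Let $Z$ be the set of indices in $S$ at which at least one of them differs from $\z$. Then $|Z|\le 2h$, $D\cap S\subseteq Z$, and $1\notin D$.

If $j\in D$ and $j-1\notin D$, then $j$ is a boundary of exactly one of the two codewords. If $j-1$ and $j$ both lie in $D$, then one of them is in $S$, hence in $Z$, and so is isolated in $\x$ or in $\tx$. That codeword has a boundary at $j$. The other codeword is complementary to it at $j-1$ and $j$, so it has a boundary at $j$ as well.

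Now split $D$ into maximal intervals. In each interval, assign the first index to the codeword that has a boundary there, and continue by assigning indices to the two codewords alternately. This partitions $D$ into grain patterns $E$ and $\tilde E$, consisting of boundaries of $\x$ and of $\tx$, respectively. They take $\x$ and $\tx$ to the same sequence. Since $\cC$ is $t$-grain-correcting, one of them has more than $t$ elements; say $|E|>t$.

All but at most $4h$ indices $j\in E$ satisfy $j\notin Z$ and $j-1\notin Z$. For such an index, we have $j\notin S$ and $x_{j-1}=\tilde x_{j-1}=z_{j-1}$, whence $v_j=1$ and $\tilde v_j=0$. Thus $N(\bv,\tv)>t-4h\ge\ell/4$. In particular, $\bv\ne\tv$. By Lemma~\ref{lem:plotkin}(a), the number of codewords is at most $(\ell+1)^2\le n^2$.
\end{proof}

\begin{proposition}
Let $h\ge 1$ be an integer with $t\ge n/8+4h$. There is a $(t-2h)$-grain-correcting code $\cC_0$ of length $n$, consisting of sparse sequences, such that
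$$
M(n,t)\le|\cC_0|+4n^2\,2^{n/2-h}.
$$
\label{prop:reduce}
\end{proposition}

\begin{proof}
Let $\cC$ be a $t$-grain-correcting code of size $M(n,t)$. A codeword with at least $h$ isolated indices in $S$ will $h$-fit at least $2^h$ vectors $\z$. By Lemma~\ref{lem:fit}, there are at most $n^2\,2^{|S|-h}\le 2n^2\,2^{n/2-h}$ such codewords. Discard them, for both choices of $S$. Each remaining codeword $\x$ has fewer than $2h$ isolated indices.

Within each maximal interval of consecutive boundaries of $\x$, group the boundaries into pairs $\{j,j+1\}$, starting from the left. If the interval has odd length, its last boundary is left over. Let $E_0$ be the set of smaller elements of the pairs. These indices are isolated, so $|E_0|<2h$. A grain at $j\in E_0$ removes the boundaries $j$ and $j+1$. Therefore, $E_0$ takes $\x$ to a sequence $\hx$ whose boundaries are exactly the left-over ones, and $\hx$ is sparse.

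No boundary of $\hx$ is adjacent to an element of $E_0$. So, for any set $F$ of boundaries of $\hx$, the set $E_0\cup F$ is a grain pattern made up of boundaries of $\x$. Its effect on $\x$ is the same as that of $F$ on $\hx$. It follows that $\Phi_{t-2h}(\hx)\subseteq\Phi_t(\x)$. The sequences $\hx$ are thus distinct, and they form the required code.
\end{proof}

\section{An Upper Bound on $M(n,t)$ for Odd $n$\label{sec:odd}}

Throughout this section, $n=2m+1$. We need a weight function whose total is exactly the size of the repetition code. The obvious choice, the indicator of $\cR_n$, forces a member of $\cR_n^*$ to push all of its boundaries. We construct instead a function under which every sparse sequence pushes half of its boundaries on average.

\subsection{The Weight Function}

Let $\y$ be sparse, with boundaries $q_1<\cdots<q_r$. The \emph{level} of $q_i$ is $q_i-2i+1$. Sparseness says precisely that the levels are non-decreasing in $i$. They lie in $[L]$, where
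$$
L=n-2r+1=2(m-r+1).
$$
The boundaries on a given level form an arithmetic progression with difference $2$, which we call a \emph{cluster}. Let $g_l$ be the number of boundaries on level $l$. For a fixed first bit, the sparse sequences with $r$ boundaries correspond bijectively to the vectors $(g_1,\ldots,g_L)$ of non-negative integers with sum $r$. Define
$$
\sfw(\y)=\prod_l u_{g_l},\qquad\text{where}\quad
u_g=\binom{2g}{g}4^{-g}=\prod_{i=1}^{g}\Bigl(1-\frac{1}{2i}\Bigr),
$$
and set $\sfw(\y)=0$ if $\y$ is not sparse.

The product formula shows that $u_g$ is decreasing and that $u_{a+b}\ge u_au_b$. Also, $\sum_g u_gX^g=(1-X)^{-1/2}$, so that $\sum_{k=0}^g u_ku_{g-k}=1$. The probabilities $u_ku_{g-k}$, $0\le k\le g$, form the discrete arcsine distribution \cite[Chapter~III]{Fel}. It is symmetric about $g/2$.

For a sparse $\x$ with cluster sizes $g_1,\ldots,g_L$, let $K_\x=K_1+\cdots+K_L$, where the $K_l$ are independent and $\Pr[K_l=k]=u_ku_{g_l-k}$.

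\begin{lemma}
We have $\sfw(\S^n)=2^{m+1}$. Moreover, $\sfw(\Phi_t(\x))\ge\Pr[K_\x\le t]$ for every sparse $\x$ and every $t$.
\label{lem:arcsine}
\end{lemma}

\begin{proof}
The sparse sequences with $r$ boundaries have total weight equal to twice the coefficient of $X^r$ in $(1-X)^{-L/2}=(1-X)^{-(m-r+1)}$. This is $2\binom{m}{r}$. Summing over $0\le r\le m$ proves the first claim.

For the second, choose integers $0\le k_l\le g_l$, and push the last $k_l$ boundaries on level $l$, for each $l$. The levels remain non-decreasing, so the resulting sequence $\y$ is sparse. With $k_0=0$, it has $k_{l-1}+(g_l-k_l)$ boundaries on level $l$, for $l\le L$. If $k_L\ge 1$, then the last boundary of $\x$ was at $n$ and has disappeared, leaving $k_L-1$ boundaries on level $L+1$. In either case, the two properties of $u_g$ noted above give
$$
\sfw(\y)\ \ge\ u_{k_L}\prod_{l=1}^L u_{k_{l-1}}u_{g_l-k_l}\ =\ \prod_{l=1}^L u_{k_l}u_{g_l-k_l}.
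$$
Different vectors $(k_l)$ give different sequences $\y$, and $\y\in\Phi_t(\x)$ if $\sum_l k_l\le t$. Summing over these vectors completes the proof.
\end{proof}

\subsection{The Bound}

It remains to estimate the upper tail of $K_\x$. For $\lambda\ge 0$, put $\varphi_\lambda(g)=\frac12(1+e^{\lambda g})$. Since $K_l$ takes values in $[0,g_l]$ and has mean $g_l/2$, convexity gives $\E\,e^{\lambda K_l}\le\varphi_\lambda(g_l)$. We also have $\varphi_\lambda(a)\varphi_\lambda(b)\le\varphi_\lambda(a+b)$, because $(e^{\lambda a}-1)(e^{\lambda b}-1)\ge 0$.

For $\bd\in\S^m$, let $\Pi_\lambda(\bd)$ be the product of $\varphi_\lambda(g)$ over the lengths $g$ of the maximal runs of $1$s in $\bd$. Each cluster of $\x$ accounts for a block of consecutive $1$s in $\bd(\x)$. So every maximal run of $1$s in $\bd(\x)$ is a disjoint union of such blocks, and we obtain
\begin{equation}
\E\,e^{\lambda K_\x}\le\Pi_\lambda(\bd(\x)).
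\label{eq:mgf}
\end{equation}
The following estimate is proved in Appendix~B.

\begin{lemma}
There are absolute constants $\lambda_0,A>0$ such that, for $0\le\lambda\le\lambda_0$,
$$
\sum_{\bd\in\S^m}\Pi_\lambda(\bd)\le 2^{m+1}\exp\bigl((m+1)(\lambda/4+A\lambda^2)\bigr).
$$
\label{lem:renewal}
\end{lemma}

\begin{theorem}
There is an absolute constant $c>0$ with the following property. If $n$ is odd and $t=n/8+\Delta$ with $\sqrt n\le\Delta\le n$, then
$$
M(n,t)\le\bigl(1+O(e^{-c\Delta^2/n})\bigr)\,2^{(n+1)/2}.
$$
\label{thm:odd}
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Apply Proposition~\ref{prop:reduce} with $h=\lfloor\Delta/4\rfloor$, and put $t_0=t-2h$, so that $t_0\ge n/8+\Delta/2$. By \eqref{eq:cover} and Lemma~\ref{lem:arcsine},
\begin{equation}
|\cC_0|\le 2^{m+1}+\sum_{\x\in\cC_0}\Pr[K_\x>t_0].
\label{eq:odd}
\end{equation}
Group the codewords according to $x_1$ and $\bd=\bd(\x)$. All members of a group have $r$ boundaries, where $r$ is the Hamming weight of $\bd$.

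Consider first the groups with $r>3t_0$. Here $r>3m/4$, so by Hoeffding's inequality there are at most $2^{m+1}e^{-m/8}$ such groups. Each has at most $n^2$ members, by Lemma~\ref{lem:fit} with $h=0$. Their contribution to the sum in \eqref{eq:odd} is at most $n^2e^{-m/8}\,2^{m+1}$.

Next, consider a group with $r\le 3t_0$. The $i$th boundaries of all its members lie in the same pair $\{2a,2a+1\}$. Describe a member by $\bv\in\S^r$, where $v_i=1$ if its $i$th boundary is even. Two members with descriptions $\bv$ and $\tv$ reach a common sequence by pushing $N(\bv,\tv)$ and $N(\tv,\bv)$ boundaries, respectively. So the group has at most $88$ members, by Lemma~\ref{lem:plotkin}(b). By Markov's inequality, \eqref{eq:mgf} and Lemma~\ref{lem:renewal}, all these groups together contribute at most
$$
176\,e^{-\lambda t_0}\sum_{\bd}\Pi_\lambda(\bd)\ \le\ 176\cdot 2^{m+1}\exp\Bigl(\frac{\lambda}{8}+An\lambda^2-\frac{\lambda\Delta}{2}\Bigr).
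$$
Take $\lambda=c_0\Delta/n$, where $c_0=\min\{\lambda_0,1/(4A)\}$. The last expression is then $O(e^{-c_0\Delta^2/(4n)})\,2^{m+1}$.

Finally, since $\sqrt n\le\Delta\le n$, both $n^2e^{-m/8}$ and the factor $n^22^{-h}$ from Proposition~\ref{prop:reduce} are $O(e^{-c\Delta^2/n})$ for a small enough $c>0$.
\end{proof}

\begin{corollary}
Let $n\to\infty$ through odd integers, and let $t=t(n)$. Then $M(n,t)\sim 2^{(n+1)/2}$ if and only if $(t-n/8)/\sqrt n\to+\infty$.
\label{cor:iff}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:odd}. Conversely, suppose that $t\le n/8+B\sqrt n$ along a subsequence, for some constant $B$. By the central limit theorem, the second term in Proposition~\ref{prop:two} is then at least a constant multiple of $2^{n/2}$ for all large $n$ in that subsequence.
\end{proof}

\section{An Upper Bound on $M(n,t)$ for Even $n$\label{sec:even}}

Now let $n=2m$. To match Theorem~\ref{thm:lower}, we need a weight function that treats all locations of a seam alike. We obtain one from a random partition of the track into blocks of two and three cells. The few blocks of length three change the alignment of the others.

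\begin{theorem}
If $n$ is even and $t\ge n/8+n^{0.95}$, then
$$
M(n,t)\le\Bigl(\max\Bigl\{1,\frac{2n}{n+4t}\Bigr\}+O(n^{-0.05})\Bigr)\,2^{n/2}.
$$
\label{thm:even}
\end{theorem}

The proof occupies the next two subsections. We assume that $n$ is large, and set
$$
k=\lceil n^{1/4}\rceil,\qquad \ell=\lceil n^{2/3}\rceil,\qquad \eta=n^{-0.3},\qquad
\mu=\max\Bigl\{0,\ 1-\frac{4(t-n^{0.95})}{n}\Bigr\}.
$$
Note that $0\le\mu\le\frac12$ and $(1-\mu)n/4\le t-n^{0.95}$.

\subsection{The Weight Function}

Partition $[m-1]$ into consecutive intervals
$$
I_1,\ G_1,\ I_2,\ G_2,\ \ldots,\ G_{k-1},\ I_k ,
$$
with $|I_i|=\ell$ and $1\le|G_i|\le n/k$ for all $i$. This is possible because $k\ell=o(n)$. Make the following random choices independently. Pick a \emph{cut} $c_i$ uniformly from each $I_i$. Pick \emph{states} $\chi_1,\ldots,\chi_{k-1}\in\{0,1\}$, each equal to $1$ with probability $\mu$. Set $\chi_0=\chi_k=0$, $c_0=0$ and $c_{k+1}=m-1$.

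We say that $i\in[k]$ is a \emph{rise} if $(\chi_{i-1},\chi_i)=(0,1)$, and a \emph{fall} if $(\chi_{i-1},\chi_i)=(1,0)$. The numbers of rises and falls are equal; call this number $J$.

These choices determine a partition of $[n]$ into blocks of consecutive cells. The first cells of the blocks are $1$ and the cells
$$
2a+1-\chi_i\qquad(0\le i\le k,\quad c_i<a\le c_{i+1}),
$$
except that we omit the cell corresponding to $a=c_i$ whenever $i$ is a rise. There are thus $m-J$ blocks. Consecutive cuts differ by at least $2$, and so the blocks are as follows:
\begin{itemize}
\item a rise $i$ gives the block $\{2c_i-1,\,2c_i,\,2c_i+1\}$;
\item a fall $i$ gives the block $\{2c_i,\,2c_i+1,\,2c_i+2\}$;
\item all other blocks have length two.
\end{itemize}
Define
$$
\sfw(\y)=\E\bigl[\,2^J\cdot\mathbf 1\{\y\text{ is constant on every block}\}\,\bigr].
$$
Exactly $2^{m-J}$ sequences are constant on every block, so $\sfw(\S^n)=2^m$.

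\subsection{The Bound}

Call $\x$ \emph{typical} if the average of the entries of $\bd(\x)$ is at most $\frac12+\eta$ on each interval $I_i$, and also on the whole of $[m-1]$. Put $h=\lceil\sqrt n\,\rceil$ and $t_0=t-2h$.

\begin{lemma}
If $\x$ is sparse and typical, then $\sfw(\Phi_{t_0}(\x))\ge 1-\mu/2-O(n^{-0.05})$.
\label{lem:blocks}
\end{lemma}

\begin{proof}
Say that the partition \emph{suits} $\x$ if no block of length three has a boundary of $\x$ at its middle cell. In that case, each boundary of $\x$ is the first or the last cell of a block. Pushing those that are last cells produces a sequence that is constant on every block.

We first count these pushes. At most $k\ell+1$ boundaries lie at $n$ or in a pair $\{2a,2a+1\}$ with $a\in I_1\cup\cdots\cup I_k$. For $a\in G_i$, the cell $2a+1-\chi_i$ is a first cell, so only a boundary at $2a+\chi_i$ can be pushed. The number of pushes is therefore at most $k\ell+1+\sum_{i=1}^{k-1}X_i$, where
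$$
X_i=\bigl|\{a\in G_i:\ 2a+\chi_i\text{ is a boundary of }\x\}\bigr|.
$$
Let $\cG$ be the event that $k\ell+1+\sum_iX_i\le t_0$. It depends only on the states. The $X_i$ are independent and lie in $[0,n/k]$. Since $\mu\le\frac12$ and $\x$ is typical,
$$
\E\sum_iX_i\ \le\ (1-\mu)\sum_ad_a\ \le\ (1-\mu)\frac n4+\frac{\eta n}{2}\ \le\ t-n^{0.95}+n^{0.7}.
$$
The quantities $k\ell$, $h$ and $n^{0.7}$ are all $o(n^{0.95})$. So $\cG$ can fail only if $\sum_iX_i$ exceeds its mean by at least $\frac12n^{0.95}$. Hoeffding's inequality gives
\begin{equation}
\Pr[\cG^c]\le\exp\bigl(-\tfrac12kn^{-0.1}\bigr)\le\exp\bigl(-\tfrac12n^{0.15}\bigr).
\label{eq:G}
\end{equation}

Next, let $\alpha_i$ and $\beta_i$ be the fractions of $a\in I_i$ for which $2a$ and $2a+1$, respectively, are boundaries of $\x$. Fix the states and average over the cuts. The partition suits $\x$ with probability $\prod_{\text{rises}}(1-\alpha_i)\prod_{\text{falls}}(1-\beta_i)$. Distributing the factor $2^J$ among the falls, we obtain
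\begin{equation}
\sfw(\Phi_{t_0}(\x))\ge\E[\,W\,\mathbf 1_{\cG}\,],
\qquad\text{where}\quad
W=\prod_{\text{rises }i}(1-\alpha_i)\prod_{\text{falls }i}2(1-\beta_i).
\label{eq:W}
\end{equation}

Put $\sigma_i=\min\{2\alpha_i,1\}$. Typicality gives $\alpha_i+\beta_i\le\frac12+\eta$, and hence
\begin{align*}
1-\alpha_i&\ \ge\ 1-\sigma_i/2-\eta\ \ge\ (1-2\eta)(1-\sigma_i/2),\\
2(1-\beta_i)&\ \ge\ 1+\sigma_i-2\eta\ \ge\ (1-2\eta)(1+\sigma_i).
\end{align*}
Let $\xi_1,\ldots,\xi_k$ be auxiliary independent bits with $\Pr[\xi_i=1]=\sigma_i$. Then $1-\sigma_i/2=\E\,2^{-\xi_i}$ and $1+\sigma_i=\E\,2^{\xi_i}$. For fixed states, it follows that
$$
W\ge(1-2\eta)^k\ \E_\xi\,2^{\,\sum_i\xi_i(\chi_{i-1}-\chi_i)}.
$$
The exponent is an integer, and $2^j\ge 1+j/2$ for every integer $j$. Therefore,
$$
W\ge(1-2\eta)^k\,Y,\qquad\text{where}\quad Y=1+\frac12\sum_{i=1}^k\sigma_i(\chi_{i-1}-\chi_i).
$$
On averaging over the states, all terms of this sum vanish except the first and the last. This leaves
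$$
\E\,Y=1+\frac{\mu}{2}(\sigma_k-\sigma_1)\ \ge\ 1-\frac\mu2 .
$$
Since $Y\le k$, we conclude from \eqref{eq:W} that
$$
\sfw(\Phi_{t_0}(\x))\ge(1-2\eta)^k\bigl(1-\mu/2-k\Pr[\cG^c]\bigr).
$$
The lemma now follows from \eqref{eq:G} and the fact that $k\eta=O(n^{-0.05})$.
\end{proof}

To finish the proof of Theorem~\ref{thm:even}, let $\cC_0$ be the $t_0$-grain-correcting code given by Proposition~\ref{prop:reduce}. Typicality depends only on the bits in odd positions. By Hoeffding's inequality, at most $(k+1)e^{-2\eta^2\ell}\,2^m$ assignments of those bits are atypical, and $\eta^2\ell\ge n^{1/15}$. As $t_0\ge n/8$, Lemma~\ref{lem:fit} with $h=0$ shows that each assignment occurs in at most $n^2$ codewords. So $\cC_0$ has $O(2^m/n)$ atypical codewords. The loss in Proposition~\ref{prop:reduce} is also $O(2^m/n)$.

By \eqref{eq:cover} and Lemma~\ref{lem:blocks}, the number of typical codewords is at most $2^m/(1-\mu/2-O(n^{-0.05}))$. Since
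$$
1-\frac\mu2=\min\Bigl\{1,\ \frac{n+4t}{2n}\Bigr\}+O(n^{-0.05}),
$$
Theorem~\ref{thm:even} follows. \qed

\subsection{The Asymptotic Formula}

Collecting the bounds gives our main result. Table~\ref{tab} shows some values.

\begin{theorem}
Fix $\tau\in(0,\frac12]$, and let $Q_n=M(n,\lceil\tau n\rceil)/2^{\lceil n/2\rceil}$.
\begin{itemize}
\item[(a)] If $\tau>\frac18$, then $Q_n\to 1$ along odd $n$, and $Q_n\to\max\{1,\frac{2}{1+4\tau}\}$ along even $n$.
\item[(b)] If $\tau<\frac18$, then $\liminf Q_n\ge\frac32$ along odd $n$, and $\liminf Q_n\ge 2$ along even $n$.
\end{itemize}
\label{thm:main}
\end{theorem}

\begin{proof}
The upper bounds in (a) are Theorems~\ref{thm:odd} and \ref{thm:even}. The lower bounds come from the repetition code and Theorem~\ref{thm:lower}. In case (b), the law of large numbers shows that the second term in Proposition~\ref{prop:two} is $(1-o(1))\,2^{\lfloor n/2\rfloor}$.
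\end{proof}

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$\tau$ & below $1/8$ & limit as $\tau\downarrow 1/8$ & $1/6$ & $1/5$ & $1/4$ to $1/2$\\ \hline\hline
$n$ odd & $\ge 3/2$ & $1$ & $1$ & $1$ & $1$\\ \hline
$n$ even & $\ge 2$ & $4/3$ & $6/5$ & $10/9$ & $1$\\ \hline
\end{tabular}
\end{center}
\caption{The asymptotic ratio of $M(n,\lceil\tau n\rceil)$ to the size of the repetition code. The entries for $\tau<1/8$ are only lower bounds.}
\label{tab}
\end{table}

\section{Concluding Remarks\label{sec:conclusion}}

We have determined $M(n,\lceil\tau n\rceil)$ up to a factor $1+o(1)$ for every fixed $\tau\in(\frac18,\frac12]$. The same bounds hold in the model of overlapping grains studied in \cite{GYD}, where any $t$ or fewer boundaries may be chosen, consecutive or not. That model allows more errors, so the upper bounds carry over. The codes of Section~\ref{sec:lower} consist of sparse sequences, on which the two models agree.

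We have not determined the size for $\tau\le\frac18$. In particular, Theorem~\ref{thm:main}(b) gives only a lower bound on the jump at $\frac18$. For odd $n$, Corollary~\ref{cor:iff} identifies the values of $t$ for which the repetition code is asymptotically optimal, but it does not say when that code is exactly optimal. By Proposition~\ref{prop:two}, exact optimality requires $t\ge(n-3)/4$. It would be interesting to know whether $M(n,t)=2^{(n+1)/2}$ for all odd $n$ and all $t\ge n/4$.

\section*{Appendix A}

This appendix contains the proof of Lemma~\ref{lem:plotkin}. The case $\ell=0$ is trivial, so assume that $\ell\ge 1$. If the Hamming weights of $\bv$ and $\tv$ differ by $e$, then their Hamming distance is
$$
2\max\{N(\bv,\tv),N(\tv,\bv)\}-e\ >\ 2\theta-e .
$$
Replace the symbols $0,1$ by $1,-1$. Two vectors at Hamming distance $\delta$ then have inner product $\ell-2\delta$.

(a) Distinct members of $\cV$ of equal weight are at distance greater than $\ell/2$, so their inner product is negative. There are at most $\ell+1$ vectors in ${\mathbb R}^\ell$ with pairwise negative inner products. As there are $\ell+1$ possible weights, $|\cV|\le(\ell+1)^2$.

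(b) Divide $\cV$ into $11$ classes according to the value of $\lfloor 10w/\ell\rfloor$, where $w$ is the weight. Within a class, $e<\ell/10$. So distances exceed $17\ell/30$, and inner products are less than $-2\ell/15$. If a class has $P$ members, the squared norm of their sum is at most $P\ell-P(P-1)\cdot 2\ell/15$. This must be non-negative, which forces $P\le 8$. \qed

\section*{Appendix B}

This appendix contains the proof of Lemma~\ref{lem:renewal}. For $(\rho,\lambda)$ near $(\frac12,0)$, let
$$
F(\rho,\lambda)=\sum_{g\ge 0}\varphi_\lambda(g)\,\rho^{g+1}
=\frac12\Bigl(\frac{\rho}{1-\rho}+\frac{\rho}{1-e^\lambda\rho}\Bigr).
$$
At $(\frac12,0)$, we have $F=1$, $\partial F/\partial\rho=4$ and $\partial F/\partial\lambda=\frac12$. By the implicit function theorem, the equation $F=1$ has an analytic solution $\rho=\rho(\lambda)$ near $\lambda=0$, with $\rho(0)=\frac12$ and $\rho'(0)=-\frac18$. Hence, there are constants $\lambda_0,A>0$ such that
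$$
\rho(\lambda)^{-1}\le 2\exp(\lambda/4+A\lambda^2)\qquad\text{for }0\le\lambda\le\lambda_0 .
$$

Form an infinite binary sequence by concatenating independent words, each equal to $1^g0$ with probability $\varphi_\lambda(g)\rho^{g+1}$. Since $\varphi_\lambda(0)=1$, this sequence begins with the word $\bd0$ with probability $\Pi_\lambda(\bd)\rho^{m+1}$. These events are disjoint as $\bd$ ranges over $\S^m$. Therefore $\sum_{\bd}\Pi_\lambda(\bd)\le\rho^{-(m+1)}$, which proves the lemma. \qed

\end{document}
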